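# Aversion to Change with Few Voters: Conditional Lower Bounds for Greedy-PAV

Claude

*Autonomous unpublished manuscript*

## Abstract

In Resilient Committee Elections (RCE), the task is to find a winning committee that retains many members of the previous one. Zech, Boehmer, Elkind and Teh asked whether RCE is fixed-parameter tractable in the number $n$ of voters, both for Thiele rules and for their greedy variants with parallel-universe tie-breaking. We show that it is for every Thiele rule. In contrast, for Greedy-PAV the problem is NP-hard already with $O(\log m)$ voters, where $m$ is the number of candidates. Our main result is that a fixed-parameter algorithm for Greedy-PAV would decide, in time $O(2^{\delta L})$ for every $\delta>0$, every problem with $L$-bit inputs and $L$-bit witnesses that can be verified in polynomial time and $O(\sqrt L)$ space. If even one such problem needs exponential time, then the best running time for $n$ voters is $m^{2^{\Theta(n)}}$. We also show that W[1]-hardness would imply a parameterized analogue of $\mathsf{coNP}\subseteq\mathsf{NP}/\mathrm{poly}$.

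## 1 Introduction

The curators of a film archive meet once a year to choose several hundred titles for public screening. Each curator marks the films she supports, and a proportional voting rule determines the programme. Licensing a new title is expensive, so among the programmes tied for winning, the archive wants one that is close to last year's. There are many films but few curators, and one may hope that this makes the task easy.

This is the Resilient Committee Elections (RCE) problem of Zech, Boehmer, Elkind and Teh [19]. They prove it hard for all Thiele rules and greedy Thiele rules other than Approval Voting. They also show that it is fixed-parameter tractable (FPT) in $n+k$, where $n$ is the number of voters and $k$ is the committee size. For the Chamberlin–Courant rule and its greedy variant, they remove $k$ from the parameter. They leave open whether this is possible for the other rules in either family.

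**Our Contributions.** For Thiele rules, the improvement is always possible: RCE can be solved in time $2^{O(n^2\log n)}\cdot\mathrm{poly}(n,m)$, where $m$ is the number of candidates (Section 3).

Our main results concern the greedy variant of Proportional Approval Voting (PAV). In Section 4 we show, unconditionally, that Greedy-PAV with $O(\log K)$ voters can guess $K$ numbers of $\Theta(\log m)$ bits each and evaluate a quantified formula on them. Section 5 derives two lower bounds for Greedy-PAV-RCE.

- It is NP-hard with $O(\log m)$ voters. Moreover, the straightforward running time $m^{2^{O(n)}}$ cannot be improved to $m^{2^{o(n)}}$ unless $\mathsf{NP}\subseteq\mathsf{SUBEXP}$ (Theorem 5.2).
- Under the *Exhaustive Search Hypothesis* (ESH), it is not FPT in $n$, and the optimal exponent of $m$ for a fixed number $n$ of voters is $2^{\Theta(n)}$ (Corollary 5.4).

ESH says that some problem with $L$-bit inputs, $L$-bit witnesses and a polynomial-time, $O(\sqrt L)$-space verifier needs exponential time. We formulate it for this paper, and we cannot derive it from $\mathsf{FPT}\ne\mathsf{W[1]}$. However, W[1]-hardness would itself cause a complexity collapse (Proposition 5.5), because an instance with $n$ voters carries only $O(2^n\log m)$ relevant bits.

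Thus, although Greedy-PAV was designed as the tractable substitute for PAV, under these assumptions it is the harder rule for RCE with few voters.

**Related Work.** The closest results are those of Zech et al. [19]. Janeczko and Faliszewski [12] prove that detecting ties is hard for greedy Thiele rules, building on the robustness results of Faliszewski, Gawron and Kusek [7]. Fitzsimmons, Hassan and Hemaspaandra [9] prove P-hardness under a fixed tie-breaking order. These reductions use polynomially many voters. Finding an optimal PAV committee is FPT in $n$ [3, 18], and Chen et al. [4] study single-winner control with few voters. Our algorithm for Thiele rules uses the Steinitz lemma in the manner of Eisenbrand and Weismantel [6].

Our reduction passes through a variant of Parikh automata [13]. Fellows, Gaspers and Rosamond [8] prove W[1]-hardness of a related problem on Mealy machines, where the word to be read is part of the input. We have too few bits to specify a word, so the voting rule has to generate it. We also use a convexity argument going back to Behrend [2], the checkpoint game of Nepomnjaščiĭ [14], and the covering argument of Fortnow and Santhanam [10].

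We do not assume the Exponential Time Hypothesis. Recent preprints refute it [1, 15] and simulate nondeterministic time $t$ in deterministic time $2^{\varepsilon t}$ [16]. These bounds are subexponential in the number of variables of a formula, or in the running time of a machine. They do not contradict ESH, where the verifier may take any polynomial number of steps.

Two technical proofs are given in the appendix.

## 2 Preliminaries

We write $\langle D\rangle=\{0,\dots,D-1\}$ and $\mathsf{SUBEXP}=\bigcap_{\delta>0}\mathsf{DTIME}(2^{L^\delta})$. Logarithms are binary.

**Elections.** An election $E=(C,V)$ has $m$ candidates and $n$ voters, each of whom approves a non-empty subset of $C$. The *utility* $u_i(W)$ of voter $i$ is the number of candidates in $W$ that she approves. Candidates with the same supporters form a *class*.

**Rules.** A Thiele rule $\mathcal R$ is given by a non-increasing, polynomial-time computable function $\lambda:\mathbb N^+\to\mathbb Q\cap[0,1]$ with $\lambda(1)=1$. It selects the size-$k$ committees $W$ that maximize the score $\sum_i\sum_{j\le u_i(W)}\lambda(j)$.

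Greedy-$\mathcal R$ starts from the empty set and performs $k$ rounds, each adding a candidate with the largest marginal contribution to the score. A committee wins if it arises from some way of breaking ties. PAV has $\lambda(j)=1/j$, so a candidate's marginal contribution is the sum of $1/(u_i+1)$ over her supporters.

**Decision Problem.** For a rule $\mathcal R$, we study the following problem [19].

> **$\mathcal R$-RCE**
>
> **Input:** Elections $E$ and $E'$ over the same candidates, a committee size $k$, a committee $S\in\mathcal R(E,k)$, and an integer $\ell$.
>
> **Question:** Is there a committee $S'\in\mathcal R(E',k)$ with $|S\cap S'|\ge k-\ell$?

**Rudimentary Relations.** A relation on $\mathbb N$ is *rudimentary* if it is definable from $0,1,+,\cdot,\le$ by a first-order formula whose quantifiers are bounded by terms. By results of Bennett and Wrathall, these are exactly the relations in the linear-time hierarchy, with numbers written in binary (see [17] and [5, Section III.4]). We need only that every relation decidable in linear time on a multitape Turing machine is rudimentary.

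**Exhaustive Search.** A *short search problem* is a language of the form
$$\{x\in\{0,1\}^* : \mathcal V\text{ accepts }xy\text{ for some }y\in\{0,1\}^{|x|}\}.$$
Here $\mathcal V$ is a deterministic Turing machine with a two-way read-only input tape. It runs in polynomial time and uses $O(\sqrt L)$ work space, where $L=|x|$.

> **ESH.** There are a short search problem and a constant $\delta>0$ such that no deterministic algorithm decides the problem in time $O(2^{\delta L})$.

If ESH fails, then prefix search inverts every length-preserving logspace-computable function in time $O(2^{\delta L})$, for every $\delta>0$. So ESH holds if any such function is exponentially hard to invert, even just in the worst case.

## 3 Tractability for Thiele Rules

We use the Steinitz lemma [11]: vectors in $[-1,1]^r$ that sum to zero can be ordered so that all partial sums lie in $[-r,r]^r$.

**Proposition 3.1.** *For every Thiele rule $\mathcal R$, the problem $\mathcal R$-RCE can be solved in time $2^{O(n^2\log n)}\cdot\mathrm{poly}(n,m)$.*

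*Proof.* Let $F(W)$ be the pair consisting of the score of $W$ in $E'$ and $|W\cap S|$. Call $W$ *optimal* if it maximizes $F$ lexicographically among committees of its size. It suffices to find an optimal committee of size $k$.

Let $W$ be optimal of size $j$, and let $W'$ be optimal of size $j+1$ with $|W\triangle W'|$ minimum. We claim that $|W\triangle W'|\le g:=(2n+3)^{n+1}$. Let $\chi_c\in\{0,1\}^n$ indicate the supporters of $c$, and let $\Delta_i=u_i(W')-u_i(W)$. The following vectors sum to zero:

- $(\chi_c,1)$ for $c\in W'\setminus W$, and $-(\chi_c,1)$ for $c\in W\setminus W'$;
- for each voter $i$, $|\Delta_i|$ copies of $-\operatorname{sgn}(\Delta_i)(e_i,0)$;
- one extra vector $(0,-1)$.

If there are more than $g$ vectors, two partial sums in a Steinitz ordering coincide. The family then splits into two non-empty zero-sum parts. Take the part without the extra vector. It contains a candidate vector, since the vectors of each voter share a sign.

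This part describes an exchange of candidates that preserves the committee size and changes each $u_i$ by an amount between $0$ and $\Delta_i$. Apply the exchange to $W$ to get $W_1$, and undo it in $W'$ to get $W'_1$. Each voter's score is concave in her utility, and the total overlap with $S$ is unchanged. Hence $F(W_1)+F(W_1')\ge F(W)+F(W')$. As $F(W_1)\le F(W)$, the committee $W'_1$ is optimal and closer to $W$, a contradiction.

We can therefore pass from size $j$ to size $j+1$ by dynamic programming. Scan the candidates, deciding for each whether to flip her membership. For each cumulative change of the utilities and the size in $[-g,g]^{n+1}$, store a choice with the largest overlap. There are $2^{O(n^2\log n)}$ states, and the final state determines the score. ∎

## 4 A Reduction for Greedy-PAV

We reduce from the following problem. It is defined for fixed quantifiers $Q_1,\dots,Q_j$ and a fixed rudimentary relation $\Phi$.

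> **Block Search**
>
> **Input:** Integers $2\le K\le D$ and $L\le D$, and prescribed values in $\langle D\rangle$ for some of the variables $z_0,\dots,z_{K-1}$.
>
> **Question:** Can the other variables be given values in $\langle D\rangle$ so that
> $$Q_1t_1\in\langle D\rangle\ \cdots\ Q_jt_j\in\langle D\rangle\ \ \exists i\in\langle K\rangle:\ \Phi(t_1,\dots,t_j,i,z_i,D,L)\ ?\tag{1}$$

The reduction has three steps. First, a constant number of voters generate the truth table of given rudimentary relations (Section 4.1). Second, logarithmically many further voters run an automaton on this table (Section 4.2). Third, we design an automaton for Block Search (Section 4.3).

### 4.1 Generating Truth Tables

A *track* is a triple $(s,x_0,y_0)$ of positive integers with $x_0>s$. Starting from $(x,y)=(x_0,y_0)$, it repeatedly compares
$$\frac1{x-s}+\frac1{x+s}\qquad\text{with}\qquad\frac2y .\tag{2}$$
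If the left side is larger, it writes $\mathtt a$ and increments $x$. If the right side is larger, it writes $\mathtt b$ and increments $y$. This is how Greedy-PAV chooses between two parties with two supporters each.

A *tape* of length $H$ and *scale* $U$ consists of $\tau$ tracks with two properties:

- no track meets a tie in its first $H$ steps;
- in each track, the numbers $x_0-s-1$, $x_0+s-1$ and $y_0-1$ lie in $[U/10,U]$.

We identify the tape with the word of length $H$ over $\Sigma=\{\mathtt a,\mathtt b\}^\tau$ that its tracks write in parallel. Let $\mathbf a=(\mathtt a,\dots,\mathtt a)$.

Fix finitely many rudimentary relations $R_0,R_1,\dots$ with arguments $(\bar w,\pi)$, where $\pi$ is a tuple of parameters. Given $\pi$ and a bound $Y\ge2$ that exceeds all parameters, the *table* has one entry for each tuple $\bar w$ over $\langle Y\rangle$ that satisfies $R_0$, in lexicographic order. The entry lists the truth values of $R_1,R_2,\dots$ at $(\bar w,\pi)$.

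**Lemma 4.1.** *Given $Y$ and $\pi$, one can compute in time $Y^{O(1)}$ a tape with $O(1)$ tracks, length $Y^{O(1)}$ and scale between $Y$ and $Y^{O(1)}$, together with a deterministic transducer with $O(1)$ states that outputs the table while reading the tape. After each output, the letter $\mathbf a$ occurs at least four times before the next output or the end of the tape. All constants depend only on the relations.*

*Proof sketch.* A track mostly alternates between $\mathtt a$ and $\mathtt b$. It writes an extra $\mathtt b$ whenever $x$ passes a number $s^2/(d-v)$, where $d=x_0-y_0$ and $v=0,1,\dots$. By tuning $s$ and $d$, we make these numbers approximate any prescribed quadratic polynomial in $v$ modulo $2$. With several tracks, a finite automaton can compare digits of $v$ with digits of $v^2$ in a large base. This lets it test sums and products, and hence evaluate rudimentary relations. The full proof is in the appendix.

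### 4.2 Running an Automaton

A *stock automaton* is a nondeterministic finite automaton over $\Sigma$ together with a set of *stocks*, each with a non-negative integer capacity. Each transition has a *label*, which is a stock or the blank $\bot$. Only transitions that read $\mathbf a$ may be labelled with a stock. Taking such a transition *pays* one token from that stock.

One stock, of capacity $1$, is the *target*. The automaton *accepts* a tape if some run on a prefix of the tape pays the target and exceeds no capacity.

**Lemma 4.2.** *Fix $\tau$. Consider a tape with $\tau$ tracks, length $H$ and scale $U$, and a stock automaton with $N\ge2$ states and stocks in total. One can construct an election with $O(\log N)$ voters, a committee size $k>U$ and a candidate $p$ such that $p$ is in some Greedy-PAV winning committee if and only if the automaton accepts the tape. The construction takes time polynomial in $N$, $H$, $U$ and the capacities.*

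*Proof.* Add a *dead* state, and a blank transition to it from every state (including itself) on every letter. Each letter will be simulated by a *cycle* of four rounds. The main difficulty is that all tokens of a stock must form one candidate class, whichever transition spends them. The election must therefore remember the state while selecting a candidate who does not encode it.

*Codes.* The *messages* are the labels and four symbols *go*, *ok*, *fail*, *end*. For a suitable $r=O(\log N)$, assign to every state and every message a distinct $r$-subset of $\{1,\dots,2r\}$ that contains $1$. No code is then the complement of a code. A *bank* $X$ is a list of $2r$ voters. We write $X[\alpha]$ for the voters indexed by the code of $\alpha$, and $\overline X[\alpha]$ for the rest of $X$.

*Voters.* There are three kinds of *regular* voters.

1. Two *control banks* $P$ and $P'$.
2. Two *memory banks* $A$ and $B$.
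3. For each track and each $h\in\{1,2,3,4\}$, an $\mathtt a$-pair and a $\mathtt b$-pair of voters, both numbered $h$.

Let $n_0=8r+16\tau$ be the number of regular voters. We add $10n_0+1$ *boosters*.

*Regular candidates.* The classes are listed below. Here $\sigma$ ranges over letters, $\rho$ over labels and $q$ over states, except that a paying class for a stock exists only for $\sigma=\mathbf a$.

| Round | One class for each | Reads | Writes | Memory supporters |
|---|---|---|---|---|
| 1 | transition $(q,\sigma,\rho,q')$ | go | $\rho$ | $A[q]\cup\overline B[q']$ |
| 2 | $\rho,\sigma$ (paying) | $\rho$ | ok | $A$ |
| 2 | $\rho,\sigma$ (refusing) | $\rho$ | fail | $A$ |
| 3 | $q,\sigma$ | ok | end | $B[q]\cup\overline A[q]$ |
| 3 | $q,\sigma$ | fail | end | $B[q]\cup\overline A[\mathrm{dead}]$ |
| 4 | $\sigma$ | end | go | $B$ |

A class of round $h$ that reads $\alpha$ and writes $\beta$ has control supporters $P[\alpha]\cup\overline{P'}[\beta]$ if $h$ is odd, and $P'[\alpha]\cup\overline P[\beta]$ if $h$ is even. In each track, it is supported by the pair numbered $h$ whose letter is the corresponding component of $\sigma$. Boosters approve no regular candidate.

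The size of the paying class of a stock equals the stock's capacity. Every other class has $H$ members. Let $p$ be the only member of the paying class of the target.

*Opening candidates.* Give each voter a *goal* as follows.

- The voters in $P[\mathrm{go}]\cup P'\cup A[q_0]$, where $q_0$ is the initial state, have goal $U$.
- The other bank voters and the boosters have goal $U+1$.
- In a track $(s,x_0,y_0)$, each $\mathtt a$-pair has goals $x_0-s-1$ and $x_0+s-1$. Both members of each $\mathtt b$-pair have goal $y_0-1$.

For $1\le t\le U+1$, add a candidate $o_t$ approved by the voters whose goal is at least $t$. Set $k=U+1+4H$.

**Claim.** *The first $U+1$ rounds select the opening candidates. Afterwards every voter's utility equals her goal.*

*Proof of the claim.* Suppose that $o_1,\dots,o_{t-1}$ have been selected. Every utility $u$ then satisfies $u+1\ge\min\{t,U/10+1\}\ge t/10$. So a regular candidate contributes at most $10n_0/t$, whereas the boosters alone give $o_t$ more than this. The supporters of each later opening candidate are contained in those of $o_t$. Thus $o_t$ is selected, up to renaming opening candidates with identical supporters. ◇

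We now show by induction that the following holds at the start of each cycle, for some state $q$.

- All voters of $P'$ have equal utility. In $P$, the voters of $P[\mathrm{go}]$ have equal utility, one less than each of the others.
- In $A\cup B$, the voters of $A[q]$ have equal utility, one less than each of the others.
- In each track, the $\mathtt a$-pairs and $\mathtt b$-pairs contribute the two sides of (2), evaluated at the current step of the track.

A regular candidate's contribution is the sum of a control part, a memory part and a track part. In each round we exhibit an available candidate who maximizes all three parts. It follows that the rule can select exactly the available candidates who do so.

*Control part.* Every class has $r$ supporters in each control bank. One bank has equal utilities and contributes the same amount to every class. In the other bank, the voters of lower utility form the code of the current message. Since no code is the complement of a code, the control part is maximal exactly for the classes that read this message. Selecting from such a class levels this bank and stores the written message in the other one. In particular, the rounds occur in the order $1,2,3,4$.

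*Track part.* Let $\sigma$ be the current letter of the tape. Before round $h$, the pairs numbered $h$ are untouched in this cycle, and the contributions of the other pairs have not increased. The tape has no ties, so a class of round $h$ maximizes the track part if and only if its letter is $\sigma$. After four rounds, all four copies of every track have advanced by one step.

*Memory part.* Every class has $2r$ supporters in $A\cup B$, where the utilities take two consecutive values. Call the voters with the smaller value *low*. If there are $r$ low voters, the best a class can do is to contain all of them. If there are $3r$, the best it can do is to contain only low voters.

So round 1 can select any transition $(q,\sigma,\rho,q')$ from the current state on the current letter, and at least one exists. In round 2 the low set is $A\cup B[q']$. The rule can refuse, and it can pay if the paying class is not exhausted. The low set evolves as
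$$A[q]\ \to\ A\cup B[q']\ \to\ B[q']\ \to\ B\cup A[q'']\ \to\ A[q''],$$
where $q''=q'$ after paying and $q''=\mathrm{dead}$ after refusing. The classes in rounds 3 and 4 are forced.

Each class is used at most once per cycle, so the classes of size $H$ are always available when needed. This completes the induction.

Up to the first refusal, the executions of the rule thus correspond exactly to the runs that respect the capacities. After a refusal the state is dead, and $p$ can no longer be selected. Every run on a prefix can be completed through the dead state. Hence $p$ can be selected if and only if the automaton accepts. ∎

### 4.3 Solving Block Search

A small automaton cannot remember the value of a variable, so it guesses the value again at every use. Three stocks per variable force all these guesses to agree, however many there are.

**Theorem 4.3.** *For fixed $Q_1,\dots,Q_j$ and $\Phi$, Block Search reduces in time $D^{O(1)}$ to Greedy-PAV-RCE with $O(\log K)$ voters, at least $D$ candidates, and $k-\ell=1$. The constants depend only on the quantifiers and on $\Phi$.*

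*Proof.* Let $T=D^j$. Consider the table of all tuples $(e,t,i,x,w)$ with
$$e\in\{0,1\},\quad t\in\langle D\rangle^j,\quad i\in\langle K\rangle,\quad x\in\langle D\rangle,\quad w\in\langle TD^2\rangle,$$
where $t=0$ whenever $e=0$. The entries with the same $(e,t,i)$ form a *page*. Within a page, the entries with the same $x$ form *row $x$*. The three *prices* of row $x$ are
$$\big(T(D-x),\ Tx,\ T(D^2-x^2)\big)\ \text{ if }e=0,\qquad \big(x,\ D-x,\ x^2\big)\ \text{ if }e=1.$$
Each entry records:

- the value of $e$, and which coordinates have their last possible value;
- the truth value of $\Phi(t,i,x,D,L)$;
- for each of the three prices, whether $w$ is smaller than that price.

These conditions are rudimentary in the tuple and the parameters $K,D,L,T$. We apply Lemma 4.1 with $Y=TD^2+1$.

For each $i$, create three stocks with capacities $TD$, $TD$ and $TD^2$. The automaton runs the transducer and keeps $i$ in its state. On each page it nondeterministically chooses exactly one row. At each entry of that row, and for each price that exceeds $w$, it pays one token from the corresponding stock of $i$. In total, it pays the three prices of the row. If $z_i$ is prescribed, the automaton skips page $(0,0,i)$, and we deduct the prices of row $z_i$ on that page from the capacities in advance.

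On the pages with $e=1$, the automaton also evaluates (1), using the value of $\Phi$ in the chosen row. The pages come in lexicographic order, so one running conjunction or disjunction per quantifier suffices. If the final result is true, the automaton pays the target, after all other payments.

An entry causes at most four payments, which are made on the next letters $\mathbf a$. There are $O(K)$ states and stocks.

Consider a run that pays the target, and fix $i$. Let $z_i$ be the row chosen on page $(0,0,i)$, or the prescribed value. Let $x_t$ be the row chosen on page $(1,t,i)$. The three capacity constraints say that
$$\sum_t x_t\le Tz_i,\qquad \sum_t x_t\ge Tz_i,\qquad \sum_t x_t^2\le Tz_i^2 .$$
They imply $\sum_t(x_t-z_i)^2\le0$, so they hold if and only if $x_t=z_i$ for all $t$. Thus the automaton accepts exactly when the Block Search instance is positive.

Apply Lemma 4.2, and obtain $E'$ by adding $k-1$ dummy candidates whom nobody approves. They are never selected in $E'$. Let $S$ consist of $p$ and the dummies. In $E$, let every voter approve exactly $S$, so that $S$ wins in $E$. With $\ell=k-1$, the RCE instance is positive if and only if $p$ is in some winning committee of $E'$. ∎

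The proof shows that our lower bounds also apply to deciding whether a given candidate belongs to some Greedy-PAV winning committee.

## 5 Parameterized Complexity Results

### 5.1 Logarithmically Many Voters

We begin with the upper bound.

**Proposition 5.1.** *For every greedy Thiele rule, RCE can be solved in time $(m+1)^{2^n}\cdot\mathrm{poly}(n,m)$.*

*Proof.* Describe a partial committee by the number $x_Z$ of its members in each class $Z$ of $E'$. This vector determines the classes from which the next candidate may come, so graph search finds all vectors reachable in $k$ rounds. For each of them, the largest possible overlap with $S$ is $\sum_Z\min\{x_Z,|Z\cap S|\}$. ∎

With $O(\log m)$ voters, Proposition 3.1 gives a quasi-polynomial algorithm for PAV. The greedy variant behaves differently.

**Theorem 5.2.** *Greedy-PAV-RCE is NP-hard, even if $n=O(\log m)$ and $k-\ell=1$. Unless $\mathsf{NP}\subseteq\mathsf{SUBEXP}$, it cannot be solved in time $m^{2^{o(n)}}\cdot\mathrm{poly}(n,m)$.*

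*Proof.* Take a CNF formula, padded to have $L$ variables and $L$ clauses, both numbered from $0$. Literal $2v+1$ is variable $v$, and literal $2v$ is its negation. Let $D=K=2L^2+L$.

For $c<L$ and $l<2L$, prescribe $z_{2Lc+l}=1$ if clause $c$ contains literal $l$, and $z_{2Lc+l}=0$ otherwise. The remaining variables are free, and $z_{2L^2+v}>0$ means that $v$ is true.

Use the prefix $\forall t_1\exists t_2\forall t_3$. Let $\Phi(t,i,x,D,L)$ hold if $t_1\ge L$, or if $t_2<2L$ and one of the following holds:

- $t_3=0$, $i=2Lt_1+t_2$ and $x=1$;
- $t_3>0$, $i=2L^2+\lfloor t_2/2\rfloor$, and $x$ is positive exactly if $t_2$ is odd.

Then (1) says that every clause contains a true literal. Theorem 4.3 yields an equivalent instance with $n=O(\log L)$ and $L\le m\le L^{O(1)}$. On this instance, $m^{2^{o(n)}}=2^{L^{o(1)}}$. ∎

### 5.2 A Constant Number of Voters

Theorem 5.2 leaves room for an FPT algorithm with a large dependence on $n$. Our main result addresses every such algorithm.

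**Theorem 5.3.** *For every short search problem there is a constant $\gamma$ with the following property. For every fixed $J\ge2$ and all sufficiently large $L$, an input of length $L$ can be transformed in time $2^{\gamma L/J}$ into an equivalent instance of Greedy-PAV-RCE with at most $\gamma\log J$ voters and $k-\ell=1$.*

*Proof.* We may assume that the verifier has a unique accepting configuration, which is its own successor. A configuration does not include the input, so it has $O(\sqrt L)$ bits. Let $F=\lceil L^{1/4}\rceil$, and choose a constant $g$ such that the verifier needs at most $F^g$ steps for all large $L$.

Consider the following game [14]. Its position is a pair of configurations, initially the starting and the accepting one. In each round, the existential player inserts $F-1$ configurations between the two. The universal player then chooses one of the $F$ consecutive pairs. After $g$ rounds, the existential player wins if the second configuration is the successor of the first.

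By induction on $h$, she can win with $h$ rounds left exactly if the first configuration leads to the second in $F^h$ steps. So she can win the game exactly if the verifier accepts $xy$. The final test depends on at most one bit of $xy$.

Let $b=\lceil L/J\rceil$, $D=2^b$ and $K=2J$. Split each of $x$ and $y$ into $J$ blocks of $b$ bits, ignoring surplus bits. These blocks are the variables $z_i$, and those of $x$ are prescribed.

A move has $O(L^{3/4})$ bits, so for large $L$ it can be encoded by a number in $\langle D\rangle$. Malformed numbers stand for a default move. Use the prefix $(\exists\forall)^g$. Let $\Phi(t,i,z,D,L)$ say that the play $t$ ends in a pair $(c,c')$ such that:

- the input position scanned in $c$ lies in block $i$, with the end markers assigned to block $0$; and
- $c'$ is the successor of $c$ when this block has content $z$.

Declare $\Phi$ false unless $D$ is a power of two and $L\le(\log D)^2$. To decide $\Phi$, it suffices to scan the arguments a constant number of times and to do arithmetic on numbers of $O(\log\log D)$ bits. So $\Phi$ is decidable in linear time and is rudimentary.

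Formula (1) holds exactly if the verifier accepts $xy$. Neither $\Phi$ nor the prefix depends on $J$, so Theorem 4.3 gives the stated bounds. ∎

**Corollary 5.4.** *Assume ESH. There is an $\varepsilon>0$ such that, for every sufficiently large fixed $n$, Greedy-PAV-RCE with at most $n$ voters cannot be solved in time $O(m^{2^{\varepsilon n}})$, even if $k-\ell=1$. In particular, the problem is not FPT in $n$.*

*Proof.* Take the problem and the constant $\delta$ from ESH, and $\gamma$ from Theorem 5.3. Set $\varepsilon=1/(2\gamma)$ and $J=\lfloor2^{n/\gamma}\rfloor$. The reduction produces at most $n$ voters and at most $2^{\gamma L/J}$ candidates. An algorithm with the stated running time would decide the search problem in time $O(2^{\gamma 2^{\varepsilon n}L/J})$. For large $n$ we have $\gamma2^{\varepsilon n}/J<\delta$, a contradiction. ∎

### 5.3 An Obstacle to W[1]-Hardness

One would prefer to base Corollary 5.4 on W[1]-hardness. The argument of Fortnow and Santhanam [10] shows that this would imply a parameterized analogue of $\mathsf{coNP}\subseteq\mathsf{NP}/\mathrm{poly}$.

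**Proposition 5.5.** *Suppose that RCE for some greedy Thiele rule is W[1]-hard in $n$ under parameterized many-one reductions. Then there is a constant $c$ such that, for every $\kappa$, the $\nu$-vertex graphs without a $\kappa$-clique are recognized by nondeterministic circuits of size $O_\kappa(\nu^c)$.*

*Proof.* The *signature* of an instance consists of $n$, $k$, $\min\{\ell,k\}$, and the numbers $|Z|$ and $|Z\cap S|$ for each of the $2^n$ possible classes $Z$ of $E'$. It determines the answer.

Fix $\kappa$, and apply the assumed reduction from Clique to disjoint unions of $\nu$ graphs with $\nu$ vertices each. The signatures have $O_\kappa(\log\nu)$ bits, so for large $\nu$ there are at most $2^\nu$ of them.

Let $\mathcal G$ be any non-empty set of $\nu$-vertex graphs without a $\kappa$-clique. Some signature is shared by at least $(|\mathcal G|/2)^\nu$ tuples in $\mathcal G^\nu$. These tuples involve at least half of the graphs in $\mathcal G$. Starting with all such graphs and repeatedly removing the covered ones, we obtain a list of at most $\nu^2+1$ signatures of negative instances that covers them all.

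The circuit guesses a tuple containing its input graph, runs the reduction, and accepts if the signature is in the list. If the input has a $\kappa$-clique, every guess gives a positive instance, whose signature is not in the list. ∎

## 6 Conclusion

The algorithms of Zech et al. for the parameter $n+k$ can be improved to the parameter $n$ for every Thiele rule. For Greedy-PAV, such an improvement needs a doubly exponential dependence on $n$ unless $\mathsf{NP}\subseteq\mathsf{SUBEXP}$, and it is impossible under ESH.

Our tracks use the harmonic weights, and it remains open which other greedy Thiele rules behave in this way. In our instances, $E$ and $E'$ are far apart and $\ell=k-1$, so the case of few changed approvals or small $\ell$ is also open. Finally, it would be valuable to allow arbitrary polynomial-time verifiers in Theorem 5.3.

# Appendix

## A Proofs Omitted from Section 4

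### A.1 Tuning a Track

For an integer $M\ge2$, put
$$\eta=\frac1{10M^3},\qquad \mu=\frac{1000}{\eta^2}=10^5M^6,\qquad U=2\mu^4,\qquad H=(2M+1)\mu^2 .$$

**Lemma A.1.** *Let $f$ be a polynomial of degree at most two with coefficients in $\frac1M\mathbb Z$, given modulo $2$. In time $M^{O(1)}$, one can compute a track $(s,x_0,y_0)$ and integers $x_0=X_{-1}<X_0<\dots<X_M$ such that:*

1. *$X_v\equiv\lfloor f(v)\rfloor+1\pmod 2$ for $0\le v\le M$.*
2. *The track begins by writing $\prod_{v=0}^{M}\big((\mathtt{ab})^{X_v-X_{v-1}}\,\mathtt b\big)$, without meeting a tie.*
3. *The last letter of factor $v$, called tick $v$, is at distance less than $\mu^2/2$ from position $2(v+1)\mu^2$.*
4. *The numbers $x_0-s-1$, $x_0+s-1$ and $y_0-1$ lie in $[U/10,U]$.*

*Proof.* Write $f(v)+\frac1{2M}=f_0+f_1v+f_2v^2$, with the representative $1\le f_2<3$. For integers $s$ and $d$ to be chosen,
$$\frac{s^2}{d-v}=a_0+a_1v+a_2v^2+\frac{a_2v^3}{d-v},\qquad\text{where } a_i=\frac{s^2}{d^{\,i+1}}.\tag{3}$$
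We bring each $a_i$ within $\eta$ of $f_i$ modulo $2$.

*The coefficient $a_2$.* Let $d=\lfloor\mu^2/f_2\rfloor$, so that $\mu^2/4\le d\le\mu^2$. We take $s=\mu d+t$ for an integer $t\in[\eta d/8,\eta d/3]$. For every such $t$,
$$0\le a_2-f_2\le\frac{(\mu+1)^2-(\mu^2-3)}{d}\le\frac9\mu\le\eta .$$

*The coefficient $a_1$.* Increasing $t$ by one increases $a_1$ by $(2s+1)/d^2$, which lies between $2\mu/d$ and $9/\mu$. Over the integers in $[\eta d/8,\eta d/4]$, the total increase is at least $(\eta d/8-2)\cdot2\mu/d>2$. So for some integer $t_1$ in this interval, $a_1$ is within $9/\mu$ of $f_1$ modulo $2$.

*The coefficient $a_0$.* Increasing $t$ by one increases $a_0$ by $2\mu+(2t+1)/d$. Modulo $2$, this is a step of length between $\eta/4$ and $\eta$. So for some $t\in\{t_1,\dots,t_1+8/\eta\}$, the number $a_0$ is within $\eta$ of $f_0$ modulo $2$. This $t$ is in the allowed range, since $8/\eta\le\eta d/12$. The error in $a_1$ is now at most $(1+8/\eta)\cdot9/\mu<\eta$. A suitable $t$ can be found by trying all values.

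Let $v$ be an integer with $|v|\le M$. By (3), the distance modulo $2$ between $s^2/(d-v)$ and $f(v)+\frac1{2M}$ is at most
$$3\eta M^2+\frac{4M^3}{d-M}<\frac1{2M}.$$
Since $f(v)\in\frac1M\mathbb Z$, the number $s^2/(d-v)$ is not an integer, and its floor has the parity of $\lfloor f(v)\rfloor$. Define
$$X_v=\Big\lceil \frac{s^2}{d-v}\Big\rceil,\qquad x_0=X_{-1},\qquad y_0=x_0-d .$$
This gives property 1. The $X_v$ are strictly increasing, because consecutive values of $s^2/(d-v)$ differ by at least $s^2/(d(d+1))>1$.

For property 2, note that the left side of (2) is larger exactly if $x(x-y)<s^2$, and smaller exactly if $x(x-y)>s^2$. Suppose that factor $v$ starts with $x=X_{v-1}$ and $x-y=h:=d-v$, as is the case for $v=0$. While $x<X_v$, we have $xh<s^2$, so the track writes $\mathtt a$. Next, $(x+1)(h+1)>X_{v-1}(h+1)>s^2$, so it writes $\mathtt b$, and the difference returns to $h$. When $x=X_v$, we have $xh>s^2$. The track writes another $\mathtt b$, and factor $v+1$ starts with difference $h-1$.

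For property 3, tick $v$ is at position $2(X_v-X_{-1})+v+1$. By (3), the number $X_v-X_{-1}$ is within $4M^2+2$ of $a_1(v+1)$. Also, $\mu^2\le a_1\le\mu^2+3\mu$. So the position differs from $2(v+1)\mu^2$ by at most
$$6\mu(M+1)+8M^2+M+5<\mu^2/2 .$$

For property 4, we have $\mu^4/4-\mu^2\le x_0\le(\mu+1)^2\mu^2+1$ and $s,d\le2\mu^3$. All three numbers therefore lie in $[\mu^4/5,2\mu^4]$. ∎

### A.2 Proof of Lemma 4.1

*Reading polynomials.* Apply Lemma A.1 to a constant number of polynomials, with the same $M$. Tick $M$ comes after position $H$, so the tracks form a tape of length $H$ and scale $U$.

A finite automaton recognizes a tick as a $\mathtt b$ preceded by a $\mathtt b$. Given the parity of $x_0$, it obtains the parity of $X_v$ by counting the letters $\mathtt a$ modulo $2$. By property 1, this gives the parity of $\lfloor f(v)\rfloor$.

Let $0\le v<M$. By property 3, throughout the positions from $(2v+\frac52)\mu^2$ to $(2v+3)\mu^2\le H$, every track has passed tick $v$ and none has reached tick $v+1$. The automaton therefore learns the parities for $v=0,\dots,M-1$ in order. In this interval the tracks alternate in phase, so every second letter is $\mathbf a$. We will output at most one entry for each $v$, at the moment when the last tick $v$ arrives. This gives the required letters $\mathbf a$.

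Write $\{\cdot\}$ for the fractional part. For $0<\xi\le1$, we have $\{f(v)\}<\xi$ if and only if $\lfloor f(v)\rfloor$ and $\lfloor f(v)-\xi\rfloor$ have different parities. Thus, for $\xi\in\frac1M\mathbb Z$, two tracks let the automaton perform the *test* $\{f(v)\}<\xi$ for every $v$.

*Normal form.* On arguments below $Y$, all terms and bounded variables in the formulas for $R_0,R_1,\dots$ stay below $G=Y^{c}$, for some constant $c\ge1$. Introduce a variable for each subterm, and express $\le$ through addition. Each relation then becomes a prenex formula whose quantifiers range over $\langle G\rangle$ and whose atoms have the forms
$$w+w'=w'',\qquad w\cdot w'=w'',\qquad w=\text{constant},$$
with constants in $\langle G\rangle$. The parameters appear as constants. By adding dummy quantifiers, we may assume that all formulas use the same variables $w_1,\dots,w_g$. The tuple $\bar w$ comes first, and the other variables follow in order of quantification.

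*Enumerating assignments.* Put
$$Z=100G^2,\qquad e_i=2^{g-i}\ \ (1\le i\le g),\qquad e_0=2^g+1,\qquad M=Z^{e_0}.$$
Call $v\in\langle M\rangle$ *valid* if $v=\sum_{i=1}^g w_iZ^{e_i}$ with all $w_i\in\langle G\rangle$. In increasing order, the valid numbers enumerate all assignments lexicographically. A number $v$ is valid exactly if it passes the tests
$$\{v/Z\}<1/Z\qquad\text{and}\qquad\{v/Z^{e_{i-1}}\}<GZ^{e_i-e_{i-1}}\quad(1\le i\le g).$$

*Testing atoms.* Let $v$ be valid. The sums $e_i+e_j$ with $1\le i\le j\le g$ are distinct. Hence the base-$Z$ digit of $v^2$ at position $e_i+e_j$ is $2w_iw_j$ if $i<j$, and $w_i^2$ if $i=j$. All digits of $v$ and $v^2$ are less than $Z/50$. So if $\theta$ is the digit at position $e$ of a number $y\in\{v,v^2\}$, then
$$\frac{y}{Z^{e+1}}\equiv\frac{\theta+\epsilon}{Z}\pmod 1\qquad\text{for some }0\le\epsilon<\frac1{25}.$$

Each atom is equivalent to an equation $\Delta=0$. Here $\Delta$ is an integer constant plus an integer combination of digits, the absolute values of the digits' coefficients sum to at most $3$, and $|\Delta|<Z/50$. For example, the atom $w_iw_j=w_l$ with $i\neq j$ gives $\Delta=(2w_iw_j)-2w_l$.

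Take the same combination of the polynomials $y/Z^{e+1}$, and add the constant divided by $Z$. This gives a polynomial $f$ of degree at most two with
$$f(v)\equiv\frac{\Delta+\epsilon'}{Z}\pmod 1,\qquad|\epsilon'|\le\frac3{25}.$$
The atom therefore holds if and only if $\{f(v)+\frac1{2Z}\}<\frac1Z$. All coefficients and thresholds lie in $\frac1M\mathbb Z$.

*Evaluating the formulas.* Include tests for all atoms of the formulas, and for the atoms $w_i=G-1$, which signal the ends of loops. Include also a formula in the same normal form stating that all coordinates of $\bar w$ are at most $Y-1$.

The transducer ignores invalid numbers. For each formula it keeps one bit per quantifier, namely the running conjunction or disjunction. When a loop ends, it passes the result to the enclosing quantifier and resets the bit. When all loops for a given $\bar w$ have ended, it knows all truth values at $\bar w$. It outputs an entry if the coordinates of $\bar w$ are below $Y$ and $R_0$ holds.

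The numbers of tracks and states are constant. Moreover, $U\ge Y$, and $M$, $H$ and $U$ are all $Y^{O(1)}$. ∎
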